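\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{Worst-Case Limits of Generic Max-Product Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McAuley and Caetano showed that sorting accelerates max-product inference in the \emph{expected} case. We ask how much comparisons can gain in the \emph{worst} case. For pairwise models on the Wagner graph with $N$ states per node, the junction-tree algorithm takes $\Theta(N^5)$ time. We find a MAP assignment deterministically in $O(N^4)$ time, over max-sum, max-product, or any cancellative ordered semiring. If each factor lists at most $M$ nonzero entries, we take $\tO(M^{12/5})$ time, although the submodular width is at least $5/2$. Examples of unbounded treewidth reduce the junction-tree exponent by one fifth.

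We then consider \emph{generic} algorithms, which only multiply and compare potentials and must work over every totally ordered commutative semiring. For each fixed model structure, a coding parameter of the graph gives the number of semiring operations that they need with bounded error, up to polylogarithmic factors. Among generic algorithms, the junction-tree algorithm is optimal on grids, chordal graphs, and graphs of treewidth at most three. On graphs of bounded degree, its exponent can be reduced by at most a constant factor.
\end{abstract}

\section{Introduction}

Exact MAP inference in a graphical model is usually performed by triangulating the graph and passing messages between its maximal cliques. With $N$ states per node and treewidth $w$, this \emph{junction-tree} algorithm takes $\Theta(N^{w+1})$ time.

\citet{MC} observed that these cliques often consist of smaller factors. By sorting the factors and skipping dominated entries, they lower the exponent by $1/2$ in pairwise cliques. Their method needs nothing from the semiring beyond multiplication and comparison. Its analysis assumes that the factors have independent order statistics, and the authors make no improvement in the worst case, pointing to the cubic lower bound of \citet{Kerr} for max-product matrix multiplication.

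In this paper we remove the assumption on the input and ask what methods of this kind can still achieve. On triangles, rings, complete graphs and grids, we show that they can gain nothing in the exponent. On certain other graphs they can gain a fifth of it.

The gain comes from a property of local optima. Ties aside, a MAP assignment satisfies
\begin{equation}
 x_v=f_v(\text{states of the neighbors of }v)\qquad\text{for every node }v,
 \label{eq:stable}
\end{equation}
where $f_v$ returns the best response of $v$. When degrees are small, the functions $f_v$ are cheap to tabulate. On some graphs, the solutions of \eqref{eq:stable} can then be listed in less time than it takes to scan one clique of the junction-tree, \emph{whatever the potentials are}. Our lower bound is a converse: once single nodes are replaced by arbitrary regions, exchange arguments of this kind account for all that a generic algorithm can save, up to polylogarithmic factors.

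\subsection{Summary of Results}

The structure of the model is fixed throughout, and constants may depend on it. The following results concern pairwise models. They hold deterministically over cancellative ordered semirings, and over all ordered semirings with bounded error and a polylogarithmic overhead.
\begin{itemize}
\item On the Wagner graph, which has treewidth $4$, MAP inference takes $O(N^4)$ time (Theorem~\ref{thm:dense}).
\item With at most $M$ nonzero entries per factor, it takes $\tO(M^{12/5})$ time. This exponent is below the submodular width (Theorem~\ref{thm:sparse}).
\item There are graphs of arbitrarily large treewidth $w$ with exponent $\frac45(w+1)$. Graphs of bounded degree come arbitrarily close to this ratio (Theorem~\ref{thm:family}).
\end{itemize}
The remaining results concern \emph{generic} algorithms, which must work over every ordered semiring. They may sort, branch, toss coins, and compute freely with indices. The lower bounds use no complexity assumption.
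\begin{itemize}
\item The optimal number of semiring operations equals a coding parameter of the graph, up to polylogarithmic factors (Theorem~\ref{thm:char}).
\item Grids, chordal graphs, and graphs of treewidth at most three need $\Omega(N^{w+1})$ operations. The exponents $4$ and $\frac45(w+1)$ above are optimal for their graphs (Theorem~\ref{thm:lower}).
\item Every graph of maximum degree $\Delta$ needs $\Omega(N^{(w+1)/(\Delta+1)})$ operations (Theorem~\ref{thm:lower}).
\end{itemize}

Three restrictions should be kept in mind. Our algorithms return a MAP assignment, and do not compute max-marginals. The upper bound in Theorem~\ref{thm:char} counts only semiring operations, whereas Theorems~\ref{thm:dense}--\ref{thm:family} bound the total running time. Finally, the lower bounds do not apply to algorithms that rely on the arithmetic of one particular semiring.

\subsection{Related Work}

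The expected-case method of \citet{MC} was accelerated by \citet{FM} for uniformly distributed entries. In the worst case, min-plus products can now be computed in truly subcubic time \citep{AV}; for instance, \citet{EZ} obtain $O(N^{2.993})$ for real entries. These methods rely on arithmetic and on fast matrix multiplication, and the bounds just cited save a small fraction of a unit in the exponent.

For programs that never branch, treewidth gives the exact answer. \citet{KPR} prove a bound of $\Theta(N^{w+1})$ for monotone arithmetic circuits, which transfers to min-plus circuits by \citet{JS}. Theorem~\ref{thm:dense} shows that this fails once a program may branch on comparisons. For sparse factors the usual benchmark is submodular width \citep{Marx13,PANDA}, which \citet{AC} describe as the smallest exponent known for combinatorial evaluation of conjunctive queries. \citet{NNP} go below it for the different task of listing the even cycles of a graph.

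Kerr's bound also concerns programs that never branch. With branching, min-plus products need only $O(N^{5/2})$ additions and comparisons \citep{Fredman}. The closest predecessor of our lower bound is that of \citet{KKP}, who show that shortest-path algorithms need cubic time if they compare only weights of paths. We treat every model structure and allow arbitrary products to be compared, at the price of letting the adversary choose the semiring. Lower bounds for unrestricted algorithms, such as that of \citet{Marx10}, are conditional.

Best responses are familiar from iterated conditional modes \citep{Besag}. The largest possible number of solutions of \eqref{eq:stable} defines the \emph{guessing number} of a graph \citep{Riis}, which is dual to its index coding rate. \citet{BKL} determine this rate by entropy inequalities for cubic Cayley graphs of cyclic groups, so the exponent $4$ for the \emph{number} of solutions on the Wagner graph is not new. Nor is the conversion of such inequalities into join algorithms when the input has functional dependencies \citep{PANDA}. What we add is that such dependencies can be imposed on an \emph{arbitrary} input, and that doing so beats both treewidth and submodular width.

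\section{Background}

Our notation is collected in Table~\ref{tab:notation}. A model has one factor $\Phi_e$ for each scope $e\in\E$, and a MAP assignment is a maximizer of
\[
 \Phi(x)=\prod_{e\in\E}\Phi_e(x|_e),\qquad x\in[N]^V .
\]
We assume that $N\ge2$ and that the graph has no isolated nodes. In a pairwise model, unary terms are absorbed into incident edges.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{l|p{0.68\textwidth}}
\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline\hline
$V$; $n$; $[N]$ & the nodes; their number; the states $\{1,\dots,N\}$\\
$\E$; $\E(v)$ & the scopes of the factors; those containing $v$\\
$G$; $w$ & the graph joining nodes that share a scope; its treewidth\\
$x|_X$ & the restriction of $x$ to $X\subseteq V$, called a \emph{pattern} on $X$\\
$\partial X$ & the nodes of $X$ that have a neighbor outside $X$\\
$\Psi_X$ & the product of the factors whose scopes lie inside $X$\\
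$\tO(\cdot)$ & an upper bound that hides polylogarithmic factors\\\hline
\end{tabular}
\end{table}

An \emph{ordered semiring} is a totally ordered set whose addition is $\max$. It has a commutative and associative product, an identity $1$, and an absorbing least element $0\ne1$. The distributive law amounts to
\begin{equation}
 a\le b\ \Longrightarrow\ ac\le bc. \label{eq:mono}
\end{equation}
We call it \emph{cancellative} if $a<b$ and $c\ne0$ imply $ac<bc$. The max-sum, nonnegative max-product, and Boolean semirings are cancellative.

A \emph{generic algorithm} holds semiring elements in registers. An \emph{operation} loads a factor entry or one of the constants $0,1$, multiplies two registers, or compares two registers (with outcome $<$, $=$ or $>$). The algorithm has no other access to the semiring. For every ordered semiring and every input, it must return a MAP assignment with probability at least $2/3$. We write $Q(\E,N)$ for the least worst-case number of operations of such an algorithm. \emph{Running time} also counts all other work, on a random-access machine.

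The junction-tree algorithm is generic. So is the method of \citet{MC}. They state a strict form of monotonicity, but their pruning rule needs only \eqref{eq:mono}: two entries that are no larger than two others cannot have a larger product.

\section{Improving on the Junction-Tree Algorithm}

We begin with the \emph{Wagner graph} $W$. Its nodes are the integers modulo $8$, and $v$ is adjacent to $v-1$, $v+1$ and $v+4$. It has treewidth $4$ \citep{APC}, so every triangulation contains a clique of five nodes.

Consider a pairwise model on $W$. Let $f_v(x_{v-1},x_{v+1},x_{v+4})$ be the least state of $v$ that maximizes the product of the three factors at $v$. We leave it undefined if that maximum is $0$. An assignment is \emph{stable} if it satisfies \eqref{eq:stable}.

\begin{lemma}\label{lem:stable}
Suppose that the MAP value is nonzero. If the semiring is cancellative, or the MAP assignment is unique, then some MAP assignment is stable.
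\end{lemma}
\begin{proof}
Take a MAP assignment $x$ minimizing $\sum_v x_v$. Write $\Phi(x)=ac$, where $a$ is the product of the factors at $v$. Both $a$ and $c$ are nonzero, so the best response is defined. Substituting it for $x_v$ replaces $a$ by some $b\ge a$, and gives a MAP assignment. In the unique case this is $x$ itself. In the cancellative case $b=a$, so the best response is at most $x_v$, and equals $x_v$ by the choice of $x$.
\end{proof}

To enumerate the stable assignments, we invert the best responses. Define
\[
 L_v(x_v,x_{v+1},x_{v+4})=\{z: f_v(z,x_{v+1},x_{v+4})=x_v\}.
\]
The total length $\sigma_v$ of these lists is the number of triples on which $f_v$ is defined. Thus $\sigma_v\le N^3$: although a list may have length $N$, the \emph{average} list has length at most one.

A stable assignment selects one list at node $0$ and one at node $4$, since
\[
 x_7\in L_0(x_0,x_1,x_4)\qquad\text{and}\qquad x_3\in L_4(x_4,x_5,x_0).
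\]
It suffices to scan \emph{the shorter of the two}, and the work can be charged to the longer. Algorithm~\ref{alg:scan}, with $s=0$ and $\theta=1$, treats the case in which the first list is no longer than the second. With $s=4$ it treats the opposite case. Other parameter values will be useful for sparse factors.

\begin{algorithm}[t]
\caption{$\mathrm{Scan}(s,\theta)$}\label{alg:scan}
\begin{algorithmic}[1]
\REQUIRE the tables $f_v$ and lists $L_v$, a node $s$, and $\theta>0$; an iteration is skipped if it needs an undefined best response
\FOR{each $(x_{s+4},x_{s+5},x_s)$ whose list $B=L_{s+4}(x_{s+4},x_{s+5},x_s)$ has $\theta|B|\ge1$}
 \FOR{each state $x_{s+2}$}
  \STATE $x_{s+1}:=f_{s+1}(x_s,x_{s+2},x_{s+5})$
  \STATE $A:=L_s(x_s,x_{s+1},x_{s+4})$ \COMMENT{a pointer and a stored length}
  \IF{$|A|\le\theta|B|$}
   \FOR{each $x_{s+7}\in A$}
    \STATE $x_{s+3}:=f_{s+3}(x_{s+2},x_{s+4},x_{s+7})$
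    \STATE $x_{s+6}:=f_{s+6}(x_{s+5},x_{s+7},x_{s+2})$
    \STATE evaluate $\Phi(x)$, and keep $x$ if it is the best so far
   \ENDFOR\ \COMMENT{at most $\theta|B|$ iterations}
  \ENDIF
 \ENDFOR
\ENDFOR\ \COMMENT{$O(N^4)$ in total when $\theta=1$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dense}
Over any cancellative ordered semiring, a MAP assignment of a pairwise model on $W$ can be found deterministically in $O(N^4)$ worst-case time.
\end{theorem}

The remaining proofs for this section are in Appendix~\ref{app:alg}.

\subsection{An Extension to Sparse Factors}

Suppose now that each factor is given as a list of at most $M$ nonzero entries. In the min-sum semiring, this is the search for a lightest colored copy of $W$ in a graph with $O(M)$ edges. In the Boolean semiring, it is a conjunctive query without self-joins.

The \emph{submodular width} is $\max_h\min_{\mathcal T}\max_{X\in\mathcal T}h(X)$. Here $\mathcal T$ ranges over tree decompositions, and $h$ over monotone submodular functions with $h(\emptyset)=0$ and $h(e)\le1$ on every scope. The choice $h(X)=|X|/2$ shows that $W$ has submodular width at least $5/2$.

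\begin{theorem}\label{thm:sparse}
Over any cancellative ordered semiring, a MAP assignment of a pairwise model on $W$, given by at most $M$ nonzero entries per factor, can be found deterministically in $\tO(M^{12/5})$ worst-case time.
\end{theorem}

\subsection{An Extension to Models of Large Treewidth}

For a graph $\Gamma$ on $[m]$, the strong product $W\boxtimes\Gamma$ has nodes $(v,i)$. Distinct nodes $(u,i)$ and $(v,j)$ are adjacent when $u,v$ are equal or adjacent, and $i,j$ are equal or adjacent. Treating each \emph{block} $\{v\}\times[m]$ as one variable brings us back to $W$.

\begin{theorem}\label{thm:family}
Over any cancellative ordered semiring, pairwise models on $W\boxtimes\Gamma$ can be solved deterministically in $O(N^{4m})$ time. For $\Gamma=K_m$ we have $w+1=5m$. For every $\varepsilon>0$, there is also a family of such products with bounded degree, unbounded treewidth, and $4m\le(\frac45+\varepsilon)(w+1)$.
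\end{theorem}

\subsection{A General Extension to Any Ordered Semiring}

Without cancellation, a local improvement need not increase $\Phi$, and the tie-breaking in Lemma~\ref{lem:stable} may fail. Instead we make the optimum unique, in the manner of \citet{VV}. A \emph{box} is a product $\prod_vD_v$ with $D_v\subseteq[N]$. Restricting a model to a box does not change its graph.

\begin{lemma}\label{lem:isolate}
Independently for each node, choose $i$ uniformly from $\{1,\dots,\lfloor\log_2N\rfloor+1\}$, and keep each state independently with probability $2^{-i}$. For any nonempty $O\subseteq[N]^V$, the resulting box contains exactly one member of $O$ with probability $\Omega(\log^{-n}N)$.
\end{lemma}

Take $O$ to be the set of MAP assignments, solve $O(\log^nN)$ random boxes, and keep the best answer. By Lemma~\ref{lem:stable}, Theorems~\ref{thm:dense}--\ref{thm:family} then give generic algorithms, with a polylogarithmic overhead.

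\section{Characterizing the Cost of Generic Inference}

The exchange behind Lemma~\ref{lem:stable} applies to any region $X$. If two patterns on $X$ agree on $\partial X$, then one of them is at least as good as the other in every context. An obstacle to fast inference should therefore be a set of assignments in which every region either offers no such exchange, or has too many patterns to examine.

Formally, a \emph{rigid code of spread $T$} is a nonempty set $C\subseteq[N]^V$ together with a family of \emph{small} subsets of $V$. Subsets of small sets must be small, $V$ must not be small, and:
\begin{enumerate}
\item[(R1)] if $X$ is small, then members of $C$ that agree on $\partial X$ agree on $X$;
\item[(R2)] if $X$ is not small, then each pattern on $X$ occurs in at most $|C|/T$ members of $C$.
\end{enumerate}
Let $T(G,N)$ be the largest spread of a rigid code. It lies between $1$ and $N^n$.

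\begin{theorem}\label{thm:char}
For every fixed family of scopes $\E$ with graph $G$,
\[
 \tfrac23\,T(G,N)-1\ \le\ Q(\E,N)\ \le\ O\bigl(T(G,N)\log^{n+1}N\bigr).
\]
\end{theorem}

In particular, up to polylogarithmic factors, the worst-case number of operations depends only on $G$. Splitting a factor into smaller factors is of no help unless an edge of $G$ disappears.

The upper bound is attained by running Algorithm~\ref{alg:halve} on random boxes. For the lower bound, we hide a random member of a rigid code in the ordering of a semiring. Both proofs are in Appendix~\ref{app:char}.

\begin{algorithm}[t]
\caption{Find the MAP assignment of a box, if it is unique}\label{alg:halve}
\begin{algorithmic}[1]
\STATE $C:=$ all assignments in the box; $K:=2^{2^n}$; $\tau:=4K\,T(G,N)$
\WHILE{$|C|>1$}
 \STATE call a pattern \emph{heavy} if it occurs in more than $|C|/\tau$ members of $C$
 \FOR{each $X\subseteq V$}
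  \STATE group the heavy patterns on $X$ by their restriction to $\partial X$
  \STATE in each group, mark all but one maximizer of $\Psi_X$
 \ENDFOR\ \COMMENT{$O(\tau)$ operations}
 \STATE delete every member of $C$ that contains a marked pattern
\ENDWHILE\ \COMMENT{$O(\log N)$ rounds}
\RETURN the remaining member of $C$, if any
\end{algorithmic}
\end{algorithm}

\section{Lower Bounds for Existing Models}

Theorem~\ref{thm:char} reduces lower bounds to the construction of codes. Appendix~\ref{app:codes} gives three constructions.

\begin{theorem}\label{thm:lower}
We have $Q(\E,N)=\Omega(N^t)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $G$ has a minor of minimum degree $\delta\ge1$, and $t=\delta+1$;
\item[(b)] $G$ has the $k\times k$ grid as a minor, where $k\ge2$, and $t=k+1$;
\item[(c)] $G$ has a minor of treewidth $w'\ge1$ and maximum degree $\Delta$, and $t=(w'+1)/(\Delta+1)$.
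\end{enumerate}
\end{theorem}

Table~\ref{tab:results} lists some consequences. Its first two rows follow from (a), because these graphs have $K_{w+1}$ as a minor. The third follows from (b). In the last two, the minimum degrees are $3$ and $4m-1$, so (a) matches our algorithms. Four is thus the smallest treewidth at which a generic algorithm can beat the junction-tree exponent.

\begin{table}[t]
\caption{Worst-case exponents of $N$.}\label{tab:results}
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Graph}&\textbf{Junction-tree}&\textbf{Best generic}\\\hline\hline
Treewidth $w\le3$ (e.g.\ trees, rings)&$w+1$&$w+1$\\
Chordal (e.g.\ cliques, Markov chains)&$w+1$&$w+1$\\
$k\times\ell$ grid, $\ell\ge k\ge2$&$k+1$&$k+1$\\
Wagner graph $W$&$5$&$4$\\
$W\boxtimes K_m$, pairwise&$5m$&$4m$\\\hline
\end{tabular}
\end{table}

A triangle can be solved with one max-product matrix multiplication and $O(N^2)$ further operations. Generic matrix multiplication therefore needs $\Omega(N^3)$ operations, even with branching and randomness. This justifies the worst-case limitation that \citet{MC} describe, for a class of algorithms that includes their own.

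Part (c) shows that a constant factor in the exponent, as in Theorem~\ref{thm:family}, is the most that can be gained at bounded degree. Moreover, every graph of treewidth $w\ge2$ has a topological minor of maximum degree at most $3$ and treewidth $\Omega(w/\mathrm{polylog}\,w)$, with absolute constants \citep{CC}. The generic exponent of \emph{every} graph is thus $\Omega(w/\mathrm{polylog}\,w)$.

\section{Discussion and Future Work}

The semirings in our lower bound need not be cancellative, nor satisfy the strict condition stated by \citet{MC}. Some such freedom is necessary. For pairwise max-sum models with real entries, the decision trees of \citet{KLM} use only $\tO(N^2)$ additions and comparisons, so counting operations cannot prove our bounds for that semiring alone. Nevertheless, if $G$ has minimum degree $\delta$, then every \emph{deterministic} generic algorithm spends $\Omega(N^{\delta+1})$ operations on an ordinary real max-sum input (Appendix~\ref{app:degree}).

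We do not know whether $4/5$ is the smallest possible ratio between the generic exponent and $w+1$, or whether that ratio is bounded away from zero when degrees are unbounded. We have no matching lower bound for the sparse exponent $12/5$. It also remains open whether Algorithm~\ref{alg:halve} can be implemented in time close to its number of operations. Our results are asymptotic, and we report no experiments.

\section{Conclusion}

Comparisons can lower the exponent of max-product inference without any assumption on the order statistics of the factors. Whether they do so is a property of the graph, which for generic algorithms is measured by the spread of its rigid codes. Grids and chordal graphs admit no improvement, while the Wagner graph and its products with cliques admit an improvement of exactly one fifth.

\appendix
\section{Asymptotic Performance of Algorithm~\ref{alg:scan} and Its Extensions}\label{app:alg}

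Every procedure starts with an arbitrary assignment as its best so far. If the MAP value is $0$, that assignment is already optimal.

Suppose that node $v$ has $n_v$ states. We first show that $\mathrm{Scan}(s,\theta)$ and $\mathrm{Scan}(s+4,1/\theta)$ together evaluate every stable assignment $x$. Put
\[
 \alpha=|L_s(x_s,x_{s+1},x_{s+4})|,\qquad \beta=|L_{s+4}(x_{s+4},x_{s+5},x_s)|.
\]
These lists contain $x_{s+7}$ and $x_{s+3}$ respectively, so $\alpha,\beta\ge1$. If $\alpha\le\theta\beta$, then $x$ passes both tests in the first call, and its three computed coordinates are correct by stability. Otherwise $1\le\beta\le\alpha/\theta$, and the same holds in the second call.

In the first call, a list $B$ with $\theta|B|\ge1$ costs $O(n_{s+2}\theta|B|)$ steps. We keep an index of the nonempty lists, whose lengths sum to $\sigma_{s+4}$. The second call is symmetric, so the two calls take
\begin{equation}
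 O\bigl(1+\sigma_s+\sigma_{s+4}+\theta\,n_{s+2}\sigma_{s+4}+\theta^{-1}n_{s+6}\sigma_s\bigr)
 \label{eq:cost}
\end{equation}
steps and table lookups.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Tabulate each $f_v$ by brute force in $O(N^4)$ time, and distribute its arguments into the lists $L_v$. With $s=0$, $\theta=1$ and $\sigma_v\le N^3$, the bound \eqref{eq:cost} is $O(N^4)$. Lemma~\ref{lem:stable} gives correctness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We store tables in search trees and use the standard partition by degree \citep[cf.][]{AYZ}. The \emph{count} of a state is the number of listed entries that mention it. Discard states of count zero. At each node the counts sum to at most $3M$. Divide its states into classes with counts in $[d/2,d)$, where $d$ is a power of two.

Choosing one class at each node gives $O(\log^8M)$ boxes. We solve each box separately, with best responses taken within the box. If the class at $v$ has $n_v$ states and parameter $d_v$, then $n_vd_v\le6M$.

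\emph{Case 1: some $n_v\le M^{2/5}$.} By rotation, let $v=0$. Try each state $x_0$. The nodes $1,4,7$ are pairwise nonadjacent, and each has two neighbors other than $0$. Their best responses can be tabulated by examining $O(M^2)$ pairs of entries. The remaining nodes are covered by the edges $\{2,3\}$ and $\{5,6\}$. Try all $O(M^2)$ pairs of entries on these two edges, and complete each by best responses. By \eqref{eq:mono} this finds an optimum if its value is nonzero. The total time is $\tO(M^{2/5}M^2)$.

\emph{Case 2: every $n_v>M^{2/5}$.} We tabulate $f_v$ by examining, for each state of $v$, every triple of entries that mention it, one from each incident factor. The number of triples is at most
\[
 n_vd_v^3\le216M^3/n_v^2=O(M^{11/5}).
\]
Consequently
\begin{equation}
 \sigma_v\le\min\bigl\{n_{v-1}n_{v+1}n_{v+4},\ 216M^3/n_v^2\bigr\}. \label{eq:sigma}
\end{equation}
If some $\sigma_v=0$, every assignment in the box has value $0$. Otherwise, choose $\theta$ to make the last two terms of \eqref{eq:cost} equal. Their common value is
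\[
 \kappa_s=\sqrt{n_{s+2}\,n_{s+6}\,\sigma_s\,\sigma_{s+4}}.
\]
Let $P=(\prod_vn_v)^{1/8}$, and choose $s\in\{0,1,2,3\}$ to minimize $\kappa_s$. By \eqref{eq:sigma},
\[
 \kappa_s\le(\kappa_0\kappa_1\kappa_2\kappa_3)^{1/4}
 =\Bigl(\prod_vn_v\sigma_v\Bigr)^{1/8}
 \le\min\{P^4,\ 216M^3/P\}=O(M^{12/5}).
\]
Lemma~\ref{lem:stable}, applied within the box, gives correctness.
\end{proof}

For the next proof we recall the theorem of \citet{ST}. Two node sets \emph{touch} if they intersect or are joined by an edge. A \emph{bramble} is a family of pairwise touching connected sets. Its \emph{order} is the least size of a set meeting all its members. The largest order of a bramble equals the treewidth plus one.

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Merge each block into a variable with $N^m$ states, and absorb its internal factors into an incident edge. Theorem~\ref{thm:dense} gives the running time. Replacing nodes by blocks in a tree decomposition of $W$ gives $w+1\le5m$.

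Let $r\ge1$ be such that any two disjoint $r$-sets in $\Gamma$ are joined by an edge. We claim that
\begin{equation}
 w+1\ge5(m-3r+3). \label{eq:tw}
\end{equation}
First, any $3r-2$ nodes of $\Gamma$ induce a subgraph with a component of size at least $r$. Otherwise we could collect components until their total size lay between $r$ and $2r-2$, leaving at least $r$ nodes with no edge to them.

Take a bramble $\mathcal B$ of order $5$ in $W$. Consider the connected sets in $W\boxtimes\Gamma$ that, for some $B\in\mathcal B$, contain at least $r$ nodes from each block over $B$. These sets touch pairwise, because members of $\mathcal B$ touch and any two $r$-sets in $\Gamma$ touch.

Let $|Z|<5(m-3r+3)$. At most four blocks contain $m-3r+3$ or more nodes of $Z$, and some $B\in\mathcal B$ avoids those blocks. Each block over $B$ has at least $3r-2$ nodes outside $Z$, and hence a connected set of at least $r$ such nodes. These sets are joined whenever their blocks are adjacent. Their union is therefore a member of the new bramble that avoids $Z$. This proves \eqref{eq:tw}.

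For $K_m$, take $r=1$. For the bounded-degree family, take regular expanders whose nontrivial normalized eigenvalues are at most $\eta$ in absolute value. For each $\eta>0$, these exist with fixed degree and arbitrarily large $m$. The expander mixing lemma permits $r=\lfloor\eta m\rfloor+1$, so $w+1\ge5m(1-3\eta)$. A small enough $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
Fix a set of $p\ge1$ states at a node. With probability $\Omega(1/\log N)$ we choose $i$ with $2^{i-1}\le p<2^i$. Exactly one of these states then survives with probability $p2^{-i}(1-2^{-i})^{p-1}\ge1/8$. Now expose the nodes in turn. At each node, apply this bound to the states used there by the members of $O$ that have survived so far. If all $n$ steps succeed, exactly one member remains.
\end{proof}

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

\subsection{The Upper Bound}

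Write $T=T(G,N)$. There are fewer than $\tau$ heavy patterns on each $X$, so a round of Algorithm~\ref{alg:halve} takes $O(T)$ operations.

Suppose that the box has a unique optimum $x$, and that $x|_X$ is marked. Replace this pattern by the unmarked pattern of its group. The result is a different assignment in the same box. Only nodes of $X\setminus\partial X$ have changed, and every scope containing such a node lies inside $X$. By \eqref{eq:mono} the value has not decreased, a contradiction. Thus $x$ is never deleted.

We bound the number of rounds without assuming uniqueness. If $|C|<\tau$, every member of $C$ is heavy on $V$. Since $\partial V=\emptyset$, at most one survives the round.

If $|C|\ge\tau$, define the \emph{type} of $x\in C$ to be the family $\{X:x|_X\text{ is heavy}\}$. A type is closed under subsets and excludes $V$, and there are at most $K$ types. Suppose that more than half of $C$ survives. Then some set $C'$ of more than $|C|/(2K)$ survivors has a common type. Call the sets in that type small.

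Property (R1) holds for $C'$, because only one heavy pattern in each group is unmarked. On a set that is not small, a pattern of $C'$ is not heavy, so it occurs at most $|C|/\tau<|C'|/(2T)$ times. Hence $C'$ is a rigid code of spread $2T$, which is impossible.

Each such round therefore halves $C$, and there are $O(\log N)$ rounds. By Lemma~\ref{lem:isolate}, $O(\log^nN)$ random boxes suffice for success probability $2/3$. \qed

\subsection{The Lower Bound}\label{app:adversary}

Fix a rigid code $C$ of spread $T$. We may assume $T>1$, so that the empty set is small. We build one input $I_c$ for each $c\in C$, and a reference input $I_0$.

\paragraph{Monomials and weights.}
Introduce a symbol $z_{e,y}$ for each scope $e$ and each pattern $y$ on $e$, and consider commutative monomials in these symbols. For $F\subseteq\E$, let $V(F)$ be the union of its scopes, and put
\[
 [F,x]=\prod_{e\in F}z_{e,x|_e}.
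\]
This monomial records exactly $F$ and $x|_{V(F)}$. We give monomials additive \emph{weights} in the group
\[
 \Lambda=\Z^{\E}\ \oplus\bigoplus_{v\in V,\ s\in[N]}\bigl(\Z^{\E(v)}/\Z\mathbf 1\bigr),
\]
where $\mathbf 1$ is the all-ones vector. The weight of $z_{e,y}$ is the unit vector of $e$ in the first summand, and also in each summand $(v,y_v)$ with $v\in e$. It is zero elsewhere. Since $\Lambda$ is free abelian of finite rank, we may embed it in $\mathbb R$ and order it accordingly. The weights have two properties.
\begin{enumerate}
\item[(W1)] All monomials $[\E,x]$ have the same weight. Indeed, their component at $(v,x_v)$ is $\mathbf 1$, which vanishes in the quotient.
\item[(W2)] The weight of $[F,x]$ determines $F$ and $x|_{\partial V(F)}$. The first summand gives $F$. For $v\in\partial V(F)$, the set $F\cap\E(v)$ is a nonempty proper subset of $\E(v)$. So the component at $(v,s)$ is nonzero exactly when $s=x_v$.
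\end{enumerate}

\paragraph{The semirings.}
Let $\mathcal L$ be a nonempty set of monomials that is closed under taking divisors and whose members have distinct weights. Call its members \emph{live}, and all other monomials \emph{dead}. Identify dead monomials of equal weight. Every multiple of a dead monomial is dead, so multiplication is well defined on the resulting classes.

There are at most two classes of any weight. Order the classes by weight, and put the dead class first in case of a tie. This order satisfies \eqref{eq:mono}. If $a$ has smaller weight than $b$, then $ac$ has smaller weight than $bc$. If $a<b$ have equal weight, then $a$ is dead, so $ac$ is dead and has the weight of $bc$; hence $ac\le bc$. Adjoining an absorbing least element $0$ gives an ordered semiring. The associated input has the class of $z_{e,y}$ as its entry $\Phi_e(y)$.

The inputs $I_0$ and $I_c$ are obtained in this way from
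\[
 \mathcal L_0=\{[F,x]:x\in C,\ V(F)\text{ small}\},\qquad
 \mathcal L_c=\mathcal L_0\cup\{[F,c]:F\subseteq\E\}.
\]
Both sets are closed under divisors. Two members of equal weight have the same $F$ and agree on $\partial V(F)$, by (W2). If $V(F)$ is small they coincide by (R1), and otherwise both equal $[F,c]$. So the construction applies.

In $I_c$, all assignments have the same weight by (W1), and only $[\E,c]$ is live. Thus $c$ is the unique MAP assignment of $I_c$.

\paragraph{Indistinguishability.}
Take a generic algorithm using at most $q$ operations, fix its coins, and run it on $I_0$. Each register holds $0$ or the class of a formal monomial, which we track through the loads and multiplications. At most $q$ monomials are created.

The outcome of a comparison between monomials depends only on their weights and on which of them are live. If no created monomial lies in $\mathcal L_c\setminus\mathcal L_0$, the algorithm therefore follows the same path on $I_c$ and gives the same output.

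A member of $\mathcal L_c\setminus\mathcal L_0$ specifies the pattern of $c$ on a set that is not small. By (R2), a fixed monomial has this property for at most a fraction $1/T$ of all $c\in C$. Likewise, the output on $I_0$ equals $c$ for at most a fraction $1/T$. For uniformly random $c$, the algorithm thus succeeds on $I_c$ with probability at most $(q+1)/T$. Averaging over the coins gives $(q+1)/T\ge2/3$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:codes}

A pairwise model on a minor $H$ of $G$ can be simulated with the scopes $\E$. Inside each branch set of the minor, give the edges equality tables with entries $1$ and $0$. Place each factor of $H$ on one edge between the corresponding branch sets. Multiply each of these tables into a scope containing its edge, and let all unused factors be $1$.

Each new entry costs $O(1)$ operations. If the MAP value is nonzero, a MAP assignment is constant on branch sets and solves $H$; otherwise any assignment solves $H$. By Theorem~\ref{thm:char}, it is therefore enough to construct a rigid code of spread $\Omega(N^t)$ on the minor itself, for large $N$. We delete its isolated nodes and call it $G$ from now on.

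\subsection{Minimum Degree}\label{app:degree}

Choose a prime $p$ with $N/2\le p\le N$, and assign distinct points of $\mathbb F_p$ to the nodes. Let $C$ be the Reed--Solomon code of evaluations of polynomials of degree at most $\delta$. Call $X$ small if $|X|\le\delta$. A small set has $\partial X=X$, which gives (R1). A pattern on any larger set determines the polynomial, so the spread is $p^{\delta+1}$. This proves (a). \qed

For this code, a live monomial $[F,x]$ of $I_0$ is the \emph{only} monomial of its weight. Indeed, any monomial of that weight has one symbol for each scope of $F$. Each $v\in V(F)$ lies in a scope outside $F$, and the zero in that coordinate removes the ambiguity modulo $\mathbf 1$. The weight thus determines the state of $v$ in every symbol.

Comparisons on $I_0$ therefore depend only on weights. So $I_0$ is indistinguishable from the real max-sum input whose entries are the weights of the symbols. By the argument of Appendix~\ref{app:adversary}, a deterministic generic algorithm performs at least $p^{\delta+1}-1$ operations on that input.

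\subsection{Grids}

Our other two constructions use vector spaces with connected supports, in the spirit of \citet{HLS} and \citet{CdV}. The \emph{support} of a vector-valued function on $V$ is the set of nodes at which it is nonzero.

\begin{lemma}\label{lem:linear}
Let $U$ be a vector space of such functions in which every nonzero member has connected support. Any finite nonempty $C\subseteq U$ that takes at most $N$ values at each node is, after renaming these values, a rigid code of spread $|C|$.
\end{lemma}
\begin{proof}
Call $X$ small if some nonzero member of $U$ vanishes on $X$. This family is closed under subsets and excludes $V$. Restriction to any other set is injective on $U$, which gives (R2).

If (R1) fails for a small $X$, then the difference $u$ of two codewords vanishes on $\partial X$ but not on $X$. Its connected support lies in $X\setminus\partial X$. Take a nonzero $u'\in U$ that vanishes on $X$. The supports of $u$ and $u'$ do not touch, so $u+u'$ has disconnected support, a contradiction.
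\end{proof}

The case $k=2$ of (b) follows from (a), so let $m=k-1\ge2$. We seek tridiagonal $m\times m$ matrices $A,B$ for which the operator
\[
 S:Y\longmapsto AY-YB
\]
has an $m$-dimensional kernel with connected supports on the $m\times m$ grid. Giving $A$ and $B$ the same spectrum is a standard way to obtain such a nullity \citep{AIM}. Connectivity requires a suitably generic choice. Below, a set used as a subscript denotes a principal submatrix.

\paragraph{An isospectral family.}
Consider symmetric tridiagonal matrices with diagonal $a\in\mathbb R^m$ and off-diagonal $b\in\mathbb R^{m-1}$, where $b_i$ joins $i$ to $i+1$. At $a=(1,\dots,m)$ and $b=0$, the Jacobian of the coefficients of the characteristic polynomial with respect to $a$ is, up to sign, a nonzero Vandermonde determinant.

The implicit function theorem gives a ball $\mathcal D$ about $0$ and a real-analytic function $a(b)$ on it, such that the resulting matrix $J(b)$ has eigenvalues $1,\dots,m$ and $a_i(0)=i$. Shrink $\mathcal D$ so that $|a_i(b)-i|<1/2$ and the Jacobian stays nonzero. For rational $b$, the vector $a(b)$ is a nonsingular solution of a square polynomial system over $\mathbb Q$, so its entries are algebraic. We shall use the fact that a finite product of nonzero analytic functions on a connected open set is nonzero.

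\paragraph{Proper submatrices.}
We claim that for each $I\subsetneq[m]$ and $\lambda\in[m]$, the function $\det(J(b)-\lambda)_I$ is not identically zero. It factors over the maximal intervals of $I$, so assume $I=[l,r]$. If $\lambda\notin I$, take $b=0$. Otherwise assume $r<m$; the case $l>1$ is its mirror image.

Take $b_\lambda,\dots,b_r$ small and nonzero, and all other $b_i$ zero. Then $J(b)$ has one block on $[\lambda,r+1]$ and blocks of size one elsewhere. Each of the latter is an eigenvalue within $1/2$ of its index $i$, and so equals $i\ne\lambda$. Hence $\lambda$ is an eigenvalue of the large block.

Let $p_j$ be the characteristic polynomial of $J(b)_{[\lambda,j]}$, with $p_{\lambda-1}=1$. For $\lambda\le j\le r$,
\[
 p_{j+1}(z)=(z-a_{j+1})p_j(z)-b_j^2p_{j-1}(z).
\]
A common root of $p_{r+1}$ and $p_r$ would thus be a root of $p_{\lambda-1}$. So $p_r(\lambda)\ne0$, and the claim follows.

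\paragraph{Supports contain crosses.}
Put $A=J(b)$ and $B=J(b')$, and let $R\subseteq[m]^2$. At $b'=0$ the operator $S$ acts on column $j$ as $A-j$. Hence
\[
 \det S_R=\prod_j\det(J(b)-j)_{R_j},\qquad R_j=\{i:(i,j)\in R\}.
\]
If $R$ contains no full column, the claim shows that $\det S_R$ is not identically zero on $\mathcal D\times\mathcal D$. Setting $b=0$ gives the same conclusion if $R$ contains no full row. Fix a rational point $(b,b')$ at which all these determinants are nonzero.

The entry $(SY)_{ij}$ involves only $(i,j)$ and its grid neighbors. So if $SY=0$ and $R$ is a component of the support of $Y$, then $Y|_R$ is a nonzero vector in the kernel of $S_R$. It follows that $R$ contains both a full row and a full column. Any two such sets intersect, so the support of $Y$ is connected.

The kernel of $S$ has dimension at least $m$. It contains the independent matrices $u_\lambda v_\lambda^{\top}$, where $u_\lambda$ and $v_\lambda$ are eigenvectors of $A$ and $B$ for $\lambda\in[m]$.

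\paragraph{The code.}
Extend each $Y$ in the kernel to the $k\times k$ grid. Put one arbitrary constant on the last row, and another on the rest of the last column. These two paths are adjacent, and the support of any nonzero $Y$ is adjacent to both. We obtain a space with connected supports and dimension at least $m+2=k+1$.

This space is defined over a real number field, of degree $D$ say. Choose $k+1$ independent members whose entries are algebraic integers, and an integral basis $\omega_1,\dots,\omega_D$ of the field. Let $C$ consist of their linear combinations with coefficients of the form $\sum_ic_i\omega_i$, for integers $0\le c_i<L$. Then $|C|=L^{D(k+1)}$. The value at any node has integer coordinates of size $O(L)$ in this basis, so it has $O(L^D)$ possibilities. For a suitable $L=\Theta(N^{1/D})$, Lemma~\ref{lem:linear} gives spread $\Omega(N^{k+1})$. This proves (b). \qed

\subsection{Bounded Degree}

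Take a bramble of order $w'+1$, and a smallest set $Z$ that meets all its members. For $R\subseteq V$, let $e(R)$ count the edges inside $R$, and let $d(R)$ count the edges leaving $R$.

If $d(R)<|R\cap Z|$, then $R$ contains a member of the bramble. To see this, note that $(Z\setminus R)\cup\partial R$ is smaller than $Z$, so some member avoids it. That member meets $Z$, and hence meets $R$. It is connected and avoids $\partial R$, so it lies inside $R$.

We now use a random code of the kind introduced by \citet{Tanner}. Choose a prime $p=\Theta(N^{1/(\Delta+1)})$ with $p^{\Delta+1}\le N$. Put a symbol from $\mathbb F_p^2$ on each edge, and let the value of a node be the tuple of its incident symbols. At each node $v$, impose $\deg(v)-\mathbf 1_{v\in Z}$ homogeneous linear equations on this tuple, with independent uniform coefficients.

There are $|Z|$ fewer equations than unknowns, so the solution space $U$ has dimension at least $w'+1$. With probability $1-O(1/p)$ every local system has full rank. In that case each node takes at most $p^{\deg(v)+1}\le N$ values.

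Fix a nonempty $R$ with $d(R)\ge|R\cap Z|$. A labeling with support exactly $R$ vanishes on all edges not inside $R$. Up to scalar multiples, there are at most $p^{2e(R)}/(p-1)$ such labelings. Each has a nonzero tuple at every node of $R$, and so satisfies the equations with probability
\[
 p^{-(2e(R)+d(R)-|R\cap Z|)}\le p^{-2e(R)}.
\]
Hence the probability that any such $R$ is the support of a solution is at most $2^n/(p-1)$.

For large $N$, we may therefore fix the equations so that all local systems have full rank, and the support of every nonzero solution contains a member of the bramble. Restricting a solution to one component of its support gives another solution. Two components would thus contain members of the bramble that do not touch, which is impossible. All supports are connected, and Lemma~\ref{lem:linear} with $C=U$ gives spread at least $p^{w'+1}$. This proves (c). \qed

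\end{document}
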